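\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Lhat}{\widehat{L}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Fast Estimation Bound\\
of Kernel Quadrature for Infinitely Wide Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

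\begin{document}
\maketitle

\begin{abstract}
Sonoda showed that empirical kernel quadrature with $p$ nodes in $\RR^d$, regarded as an
empirical risk minimizer, learns an infinitely wide model $\int\varphi(x;v)\,\dd\mu(v)$ from
$n$ examples at the fast rate $\widetilde O(pd/n)$, up to the approximation error.
We give a self-contained proof of about one page, under the same assumptions and with explicit
constants. One exponential moment, obtained from a scalar Gaussian integral, controls the noise
and the random inputs together. Markov's inequality on one finite net then gives the rate.
\end{abstract}

\section{Introduction}

This study revisits the generalization error of finite models
$\sum_{j=1}^p w_j\varphi(x;v_j)$ fitted to noisy values of an infinitely wide model $f^o$.
\citet[Theorem~5.1]{Sonoda2020} bounded it by the approximation error plus a term of order
$(R_\infty^2+\sigma^2)\,pd\log n/n$, where $R_\infty$ bounds the finite models and $\sigma^2$
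is the noise variance.

The original proof, modeled on \citet{Suzuki2017}, has two stages. The first bounds the error
at the sample points, by Gaussian concentration, chaining and peeling. The second transfers this
bound to the population, by Talagrand's inequality, symmetrization, contraction, a local
Rademacher bound and another peeling. Bernstein's inequality is then applied to the
approximation error.

The two stages can be replaced by one computation. Let $u$ be the difference between a
candidate and the best finite model. With suitable weights, the exponential moment of the
noise term minus $|u(x)|^2$, integrated over the noise alone, is at most $1-c|u(x)|^2$.
This is affine in $|u(x)|^2$. Averaging over $x$ therefore produces the population norm
directly, and no comparison between empirical and population norms is left to prove.

\paragraph{Contributions.}
We (1) prove the fast learning rate without invoking any of the tools listed above, or any
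other result of empirical process theory; and (2) obtain an $O_p$ residual that is free of
$\|f^o\|_\infty$, as the original statement suggests, although the original proof leaves a
bound on this norm in the residual. As a supplement, we derive the approximation rates of the
same paper in a few lines.

\paragraph{Related Works.}
The shortest earlier proofs of such rates that we know also use a single net, and they are of
two kinds. The first kind keeps the two stages. \citet[Lemma~4]{SchmidtHieber2020} bounds the
expected risk by a Gaussian maximal inequality, followed by a ghost sample and Bernstein's
inequality; see also \citet{Ou2024}. The second kind works with the excess loss. It bounds
the variance by the mean, controls the higher moments, and applies a Bernstein-type inequality
\citep{Barron1991,Barron1994,Zhang2006}. The closest work is of this kind:
\citet[Theorem~1]{Balazs2016}, with its chaining term switched off, passes from an exponential
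moment condition to a risk bound through a net, as we do. There the condition is verified by
way of the Bernstein condition, Orlicz norms, a truncation lemma and Bernstein's lemma.
Our three-line Lemma~\ref{lem:exp} takes the place of that verification, and of both stages in
proofs of the first kind. Moreover, for a non-convex class these arguments are centered at
$f^o$, so the entropy is multiplied by a constant that involves the size of $f^o$. We center at
the best finite model, which gives the factor $R_\infty^2+\sigma^2$ required here.

The individual devices are known, and only their arrangement is ours. The Gaussian integral is
combined with a sup-norm net by \citet{Russo2013}, for the error at the sample points. The use
of a negative quadratic term in place of localization is the \emph{offset} method of
\citet{Liang2015}, whose probability bounds go through symmetrization and a lower isometry
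hypothesis. Laplace transforms for lower tails of nonnegative sums are classical
\citep[e.g.,][]{Maurer2003}, as is the volume bound for nets \citep[\S~4.2]{Vershynin2018}.
Our function $\psi$ is a variant of the loss of \citet{Huber1964}.

\paragraph{Notation.}
We write $\log_+z:=\max\{1,\log z\}$, $(z)_+:=\max\{0,z\}$ and $z\wedge z':=\min\{z,z'\}$.
The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2(\PP)$ norm and the supremum norm.
The mean of $h$ is $\PP[h]$, and its average over the $n$ examples is $\PP_n[h]$.

\section{Setup}

\paragraph{Learning model.}
Take a probability distribution $\PP$ on $\X\subset\RR^m$, a set $\V\subset\RR^d$ and a
measurable $\varphi:\X\times\V\to\CC$. Let $K$ be a positive definite kernel on $\V$, with RKHS
norm $\|\cdot\|_K$ and $K_v:=K(\cdot,v)$. A complex measure $\mu$ with
$\int\|K_v\|_K\,\dd|\mu|<\infty$ has the model $S[\mu]:=\int\varphi(\cdot\,;v)\,\dd\mu(v)$ and
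the mean embedding $K[\mu]:=\int K(v,\cdot)\,\dd\mu(v)$. Put
\begin{align*}
\V_0:=\{v\in\V \mid |v|\le D_\V,\ \|K_v\|_K\le D_K\},\qquad
\M_p:=\Big\{\sum_{j=1}^p w_j\delta_{v_j}\ \Big|\ \sum_{j=1}^p|w_j|\le D_{TV},\ v_j\in\V_0\Big\}.
\end{align*}
The search space $\F_p$ is $S[\M_p]$ or any fixed nonempty subset of it. This covers the
further constraint $\|K[\mu]\|_K\le\lambda$ imposed in the appendix of \citet{Sonoda2020}.
Let $R=R_\infty:=\sup_{f\in\F_p}\|f\|_\infty$.

\paragraph{Learning problem.}
The following assumptions are taken from \citet[Theorem~5.1 and Appendix~G.1]{Sonoda2020}.
The constants $R,\sigma,L_\varphi,D_{TV},D_\V$ are positive.
\begin{enumerate}[label=(A\arabic*)]
\item We observe $y_i=f^o(x_i)+\xi_i$ for $i=1,\dots,n$, where all the $x_i\sim\PP$ and
$\xi_i\sim N(0,\sigma^2)$ are independent, and $f^o=S[\mu^o]$ with $\|K[\mu^o]\|_K\le\lambda$.
\item Each $\varphi(x;\cdot)$ is $L_\varphi$-Lipschitz, and
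$C_{K\to\infty}:=\sup_x\|\varphi(x;\cdot)\|_K<\infty$.
\item The output $\fhat$ of $p$ iterations of empirical kernel quadrature (EKQ) lies in $\F_p$
and satisfies $\Lhat[\fhat]\le\Lhat[f^*]$. Here $\Lhat[f]:=\PP_n[|y-f|^2]$, and $f^*$ minimizes
$\|f-f^o\|_2$ over $\F_p$.
\end{enumerate}
The minimality condition (A3) is a hypothesis here, as it is in the original. We use nothing
else about the algorithm, so the result holds for every estimator that satisfies it.

By the reproducing property, $f^o$ is bounded and $|\varphi|\le C_{K\to\infty}D_K$ on
$\X\times\V_0$. In particular,
\begin{align*}
G:=D_{TV}\Big(\sup_{\X\times\V_0}|\varphi|+L_\varphi D_\V\Big)<\infty .
\end{align*}

\section{Convergence Analysis}

\begin{thm}[Fast learning rate]\label{thm:main}
Assume (A1)--(A3). Fix $a>0$, and put
\begin{align*}
\err_{app}^2:=\|f^*-f^o\|_2^2,\qquad
\err_{est}^2:=\frac{pd}{n}\log_+(1+a\sqrt n),\qquad
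\kappa:=\frac{2G}{a^2R}.
\end{align*}
There is a random variable $W\ge0$ with $\EE W\le(32+60\kappa)(R^2+\sigma^2)/n$ such that, for
every $r>0$, with probability at least $1-e^{-r}$,
\begin{align}
\|\fhat-f^o\|_2^2\le 66\,\err_{app}^2+768\,(R^2+\sigma^2)\,\err_{est}^2+\err_{res}^2,
\qquad \err_{res}^2:=\frac{128(R^2+\sigma^2)r}{n}+W. \label{eq:main}
\end{align}
\end{thm}

The proof is in Appendix~\ref{sec:proof}. By Markov's inequality,
$\err_{res}^2=O_p((R^2+\sigma^2)/n)$. Hence the choice
\begin{align}
a=\frac{4L_\varphi\max\{D_{TV},D_\V\}}{R\wedge\sigma} \label{eq:a}
\end{align}
gives Theorem~5.1 of \citet{Sonoda2020}, with the same logarithm and with absolute constants in
front of $\err_{app}^2$ and $\err_{est}^2$. The rest of this section is supplementary.

\paragraph{The residual.}
The original proof ends with a deterministic residual that is linear in $r$ and involves a
bound on $\|f^o\|_\infty$. This form also follows; see Appendix~\ref{sec:tail}.

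\begin{prop}\label{prop:tail}
With probability at least $1-2e^{-r}$, \eqref{eq:main} holds with $W$ replaced by
\begin{align*}
\big(40\kappa R(R+\sigma)+64R\|f^*-f^o\|_\infty\big)\frac{r+2}{n}.
\end{align*}
\end{prop}

With the choice \eqref{eq:a}, the constant in $O_p$ depends on the model through $\kappa$,
which does not grow with $n$. Appendix~\ref{sec:example} shows that, under (A1)--(A3), no proof
can make every constant absolute for this choice. The reason is that the covering number of
$\F_p$ involves the product $D_{TV}D_\V$, where the original covering estimate has the maximum.
The alternative choice $a=\sqrt{2G/R}$ gives $\kappa=1$, and then every constant in
Theorem~\ref{thm:main} is absolute.

\paragraph{Approximation rates.}
Theorem~3.2 of \citet{Sonoda2020} concerns the noiseless general kernel quadrature (GKQ) on
$\dom(\lambda):=\{K[\mu]\mid\|K[\mu]\|_K\le\lambda\}$, with target $h^o:=K[\mu^o]$. Starting
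from $h_1\in\dom(\lambda)$, GKQ with exact linear minimization picks $s_j\in\dom(\lambda)$
minimizing $\re\langle s,h_j-h^o\rangle_K$ and sets $h_{j+1}:=h_j+\eta(s_j-h_j)$. The step
$\eta$ is $2/(j+2)$, or is found by line search on $[0,1]$. The original rates rest on the
general theory of conditional gradients \citep{Jaggi2013,Beck2004}. Since $\dom(\lambda)$ is a
ball, $s_j$ is explicit and the triangle inequality suffices.

\begin{prop}\label{prop:gkq}
Let $\delta:=\lambda-\|h^o\|_K\ge0$. Then $\|h_p-h^o\|_K\le 2(2\lambda-\delta)/(p+1)$.
With line search, we also have $\|h_p-h^o\|_K\le2\lambda(1-\delta/\lambda)^{p-1}$.
\end{prop}

Appendix~\ref{sec:gkq} gives the proof and compares the constants. The $s_j$ need not be
multiples of single atoms $K_v$, so we do not claim this as a bound on $\err_{app}$.

\section{Conclusion}

The fast learning rate of EKQ follows from one exponential moment, one net and the expansion
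of a square. The negative quadratic term of the squared loss absorbs the noise, and what remains
of it yields the population norm. The kernel enters only through the boundedness of the
features and of the target.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Put $\tau:=64(R^2+\sigma^2)$. For measurable $u:\X\to\CC$ with $\|u\|_\infty\le2R$, define
\begin{align*}
Z(u):=\|u\|_2^2+\PP_n\big[16\,\xi\re u-4|u|^2\big].
\end{align*}

\subsection{Exponential Moment}

\begin{lem}\label{lem:exp}
For each such $u$, we have $\EE\,e^{nZ(u)/\tau}\le1$.
\end{lem}
\begin{proof}
Fix $x$ and let $s:=|u(x)|^2/\tau\in[0,1/2]$. Since $\EE e^{c\xi}=e^{c^2\sigma^2/2}$ and
$128\sigma^2\le2\tau$,
\begin{align*}
\EE_\xi\exp\frac{16\,\xi\re u(x)-4|u(x)|^2}{\tau}
\le\exp\Big(\frac{128\sigma^2}{\tau}s-4s\Big)\le e^{-2s}\le\frac1{1+2s}\le1-s .
\end{align*}
Averaging over $x$ and using independence,
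$\EE\,e^{nZ(u)/\tau}\le e^{n\|u\|_2^2/\tau}(1-\|u\|_2^2/\tau)^n\le1$.
\end{proof}

\subsection{Estimation Error}

Give $\theta=(w_j,v_j)_{j=1}^p\in(\CC\times\RR^d)^p$ the norm
$\|\theta\|:=\max\{\sum_j|w_j|/D_{TV},\ \max_j|v_j|/D_\V\}$. The real dimension of this space
is $p(d+2)\le3pd$. Let $\Theta$ be the set of $\theta$ in the unit ball such that all
$v_j\in\V_0$ and $f_\theta:=\sum_jw_j\varphi(\cdot\,;v_j)\in\F_p$. For
$\theta,\theta'\in\Theta$,
\begin{align*}
\|f_\theta-f_{\theta'}\|_\infty
\le\sum_j|w_j-w_j'|\sup_{\X\times\V_0}|\varphi|+\sum_j|w_j'|\,L_\varphi|v_j-v_j'|
\le G\|\theta-\theta'\|.
\end{align*}
Take a maximal subset of $\Theta$ whose points are more than $t:=2/(a^2n)$ apart. The balls of
radius $t/2$ around these points are disjoint and lie in the ball of radius $1+t/2$. Comparing
volumes, their number is
\begin{align*}
N\le(1+2/t)^{3pd}=(1+a^2n)^{3pd}\le(1+a\sqrt n)^{6pd}.
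\end{align*}
By maximality, each $f\in\F_p$ satisfies $\|f-f'\|_\infty\le\eps:=Gt=\kappa R/n$ for one of the
$N$ corresponding functions $f'$.

By Lemma~\ref{lem:exp}, Markov's inequality and the union bound, with probability at least
$1-e^{-r}$ all these $f'$ satisfy $Z(f'-f^*)\le\tau(\log N+r)/n$. Replacing $u=f'-f^*$ with
$f-f^*$ changes $\re u$ by at most $\eps$ and $|u|^2$ by at most $4R\eps$ at every point.
So, on the same event,
\begin{align}
Z(f-f^*)\le\tau\Big(6\,\err_{est}^2+\frac rn\Big)+20\eps\big(R+\PP_n[|\xi|]\big)
\quad\text{for all } f\in\F_p. \label{eq:net}
\end{align}

\subsection{Excess Risk}

Let $u:=\fhat-f^*$, $g:=f^o-f^*$ and $\psi:=\min\{2|g|^2,\,4R|g|\}$. Then
$2|g||u|-\frac12|u|^2\le\psi$, because $(2|g|-|u|)^2\ge0$ and $|u|\le2R$. Since $y-f^*=\xi+g$,
assumption (A3) gives
\begin{align*}
0\le8\big(\Lhat[f^*]-\Lhat[\fhat]\big)
=8\,\PP_n\big[2\xi\re u+2\re(\overline gu)-|u|^2\big]
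\le Z(u)-\|u\|_2^2+8\,\PP_n[\psi].
\end{align*}
Therefore
\begin{align*}
\|\fhat-f^o\|_2^2\le2\|g\|_2^2+2\|u\|_2^2\le2\,\err_{app}^2+2Z(u)+16\,\PP_n[\psi].
\end{align*}
Together with \eqref{eq:net}, this proves \eqref{eq:main} with
\begin{align}
W:=40\eps\big(R+\PP_n[|\xi|]\big)+16\big(\PP_n[\psi]-4\,\err_{app}^2\big)_+ . \label{eq:W}
\end{align}

\subsection{Residual}

The first term of \eqref{eq:W} has mean at most
$40\kappa R(R+\sigma)/n\le60\kappa(R^2+\sigma^2)/n$. The second vanishes almost surely if
$\err_{app}=0$. Otherwise, we use $\PP[\psi]\le2\,\err_{app}^2$,
$\PP[\psi^2]\le16R^2\err_{app}^2$, and $(z-c)_+\le z^2/(4c)$ with $c=2\,\err_{app}^2$:
\begin{align*}
\EE\big(\PP_n[\psi]-4\,\err_{app}^2\big)_+
\le\frac{\EE(\PP_n[\psi]-\PP[\psi])^2}{8\,\err_{app}^2}
\le\frac{\PP[\psi^2]}{8n\,\err_{app}^2}\le\frac{2R^2}{n}.
\end{align*}
Hence $\EE W\le(32+60\kappa)(R^2+\sigma^2)/n$, and the proof is complete. \qed

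\section{Proofs of the Supplementary Statements}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Proposition~\ref{prop:tail}}\label{sec:tail}

By Jensen's inequality, $\EE e^{\PP_n[|\xi|]/\sigma}\le\EE e^{|\xi_1|/\sigma}\le2\sqrt e$.
Let $b:=4R\|g\|_\infty$, so that $0\le\psi\le b$. If $b>0$, the bound $e^s\le1+2s$ on $[0,1]$
gives $\EE e^{n(\PP_n[\psi]-2\PP[\psi])/b}\le1$. By Markov's inequality, outside an event of
probability at most $(2\sqrt e+1)e^{-r-2}\le e^{-r}$,
\begin{align*}
\PP_n[|\xi|]\le\sigma(r+2)\quad\text{and}\quad
\PP_n[\psi]\le4\,\err_{app}^2+\frac{b(r+2)}{n}.
\end{align*}
The second bound is trivial if $b=0$. Substituting both in \eqref{eq:W} gives the claim. \qed

\subsection{Example for the Dependence on the Model}\label{sec:example}

Let $p=d=\sigma=1$ and $f^o=0$, and let $\PP$ be uniform on $[0,1]$. Let
$\rho_1,\dots,\rho_J$ be the first $J$ Rademacher functions, with values $\pm1$, and let
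$\rho_0:=0$. On $\V=[0,J]$, set $\varphi(\cdot\,;j):=\rho_j/J$ at the integers and interpolate
linearly. Take $D_{TV}=D_\V=J$, $D_K=\lambda=1$ and
$K(v,v')=\PP[\varphi(\cdot\,;v)\varphi(\cdot\,;v')]$. Then (A1) and (A2) hold with
$L_\varphi=2/J$ and $C_{K\to\infty}=\sqrt J$. Also $f^*=0$ and $R=1$, and \eqref{eq:a} gives
$a=8$. A bound with only absolute constants would thus give $\|\fhat\|_2\to0$ in probability as
$n\to\infty$, uniformly in $J$.

Now let $J=4^n$. The $\rho_j(x_i)$ are independent fair signs. So with probability
$1-(1-2^{-n})^J\to1$, some $\rho_j$ has the sign of $\xi_i$ at every $x_i$. Such a function
satisfies $\Lhat[\rho_j]-\Lhat[0]=1-2\PP_n[|\xi|]$, which converges in probability to
$1-2\sqrt{2/\pi}<0$. Consider the estimator that returns the first $\rho_j$, $j\ge1$, with
$\Lhat[\rho_j]\le\Lhat[0]$, and returns $0$ if there is none. It satisfies (A3), yet
$\|\fhat\|_2=1$ with probability tending to one.

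\subsection{Proposition~\ref{prop:gkq}}\label{sec:gkq}

Let $e_j:=\|h_j-h^o\|_K$, so that $e_1\le2\lambda-\delta$. The set $\dom(\lambda)$ is a centered
ball in the linear space of mean embeddings. Hence $s_j=-\lambda(h_j-h^o)/e_j$ when $e_j>0$.
For every $\eta\in[0,1]$, and also when $e_j=0$,
\begin{align*}
\|(1-\eta)(h_j-h^o)+\eta s_j-\eta h^o\|_K
\le|(1-\eta)e_j-\eta\lambda|+\eta(\lambda-\delta)
\le\max\{(1-\eta)e_j,\ \eta(2\lambda-\delta)\}.
\end{align*}
The left side is the error after a step of size $\eta$. With $\eta=2/(j+2)$, induction gives
$e_j\le2(2\lambda-\delta)/(j+1)$. With $\eta=e_j/(e_j+\lambda)$, the absolute value vanishes and
the middle expression is at most $(1-\delta/\lambda)e_j$. Line search does at least as well as
either step, and so does minimization over the convex hull of $h_1,s_1,\dots,s_j$. \qed

\medskip
For $\delta>0$, these bounds imply the two fast rates $4\lambda^4/(p^2\delta^2)$ and
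$4\lambda^2e^{-p\delta^2/(4\lambda^2)}$ stated for $\frac12e_p^2$ in
\citet[Theorem~3.2]{Sonoda2020}, because $(2\lambda-\delta)\delta\le\lambda^2$ and
$\delta\le\lambda$. They imply the remaining rate $2\lambda^2/(p+2)$ for $p\ge4$, and
$8\lambda^2/(p+2)$ for all $p$. The constant $2$ cannot hold for all $p$, as the case $p=1$,
$\delta=0$, $h_1=-h^o$ shows.

\end{document}
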